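# On the limits of certainty equivalence for a class of partially observed Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive control; Markov decision processes; Certainty equivalence; Average-cost optimality

**Abstract.** We study certainty equivalence control, under the long-run average cost, of finite partially observed Markov decision processes satisfying the mixing condition of Hsu and Arapostathis. Contrary to their main theorem, consistent estimation does not imply optimality. The loss is at most a constant times the frequency with which the estimate changes. Conversely, for every consistent estimator based on i.i.d. observations, and every parameter outside its countable set of values, some strictly positive model has a loss of this order. With maximum likelihood estimates, one such model can give a positive loss at all parameters outside a set of arbitrarily small measure. We then consider policies that plan at time $t$ with discount factor $1-t^{-\alpha}$. For smooth models with a fixed zero pattern, and consistent estimators of nondegenerate stochastic approximation type, these policies are average-cost optimal whenever $0<\alpha<3/2$. For every $\alpha>3/2$, they fail at one parameter of a strictly positive five-state model with maximum likelihood estimates.

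## 1. Introduction

A certainty equivalence controller estimates the unknown parameter of a system and acts as if the estimate were correct. For completely observed finite Markov chains, under ergodicity and identifiability hypotheses, its average-cost optimality goes back to Kurano [1] and Mandl [2]. Adaptive schemes for partially observed Markov decision processes (POMDPs) were studied in [3,4], among other works. Hsu and Arapostathis [5] stated a general principle: under a mixing condition on products of transition matrices, every consistent estimator yields an optimal certainty equivalence policy.

Their condition makes the filter stable. It also gives a solution of the Hamilton–Jacobi–Bellman (HJB) equation, for which weaker conditions are known [6,7]. The argument in [5] further requires this solution to be unique and continuous in the parameter. Both properties can fail, and so can the conclusion, as a two-state example shows (Example 3.1). That example uses an estimator designed to oscillate. The substantial question is whether the principle survives for good estimators, such as maximum likelihood.

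We give two answers within the model class of [5]. The first concerns how often the estimate changes. The loss is at most a constant times the long-run frequency of updates (Theorem 5.1). For every consistent estimator based on i.i.d. observations, and every parameter that is not one of its countably many values, this order of loss is attained in a strictly positive model (Theorem 5.2). In this setting, certainty equivalence is therefore optimal in all models *if and only if* the update frequency is zero. Accuracy is no substitute. With the maximum likelihood estimate of the bias of a coin, a single 23-state model makes the policy fail at 99 percent of the parameter values, however ties are broken.

The second answer concerns how far ahead a controller may plan if it does update at every step. Suppose that it uses the discount factor $1-t^{-\alpha}$ at time $t$. For smooth models with a fixed zero pattern, and consistent estimators of nondegenerate stochastic approximation type, the critical exponent is $3/2$. Every $\alpha\in(0,3/2)$ gives an average-cost optimal policy (Theorem 5.3), and every $\alpha>3/2$ admits a counterexample (Theorem 5.4).

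Later work on learning POMDPs obtains regret bounds by holding the policy fixed over long episodes [8–10]. This device, and the danger of frequent switching, are familiar from completely observed models [11,12], and Theorem 5.1 is an estimate of that familiar kind. The robustness results of [13] rely on ergodicity of the controlled chain, which a controlled filter need not have. Discount factors tending slowly to one appear in adaptive control in [14]. To our knowledge, the necessity result for arbitrary estimators and both sides of the threshold $3/2$ are new. Our constructions borrow two ideas from probabilistic automata: embedding linear recursions in stochastic matrices [15], and storing an infinite word in one real number [16].

Section 2 introduces the model, and Section 3 the hypotheses and policies. Section 4 contains estimates for value functions and a method for constructing filters. The main theorems are proved in Section 5.

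## 2. The POMDP model

The state space $\mathcal S=\{1,\dots,N\}$, the observation space $\mathcal Y$ and the action space $\mathbb U$ are finite. The running cost $c:\mathcal S\times\mathbb U\to\mathbb R$ is known, and we set $\bar c=\max|c|$. The dynamics depend on $\theta\in\Theta\subset\mathbb R^d$ through

$$Q_\theta(y,u)_{ij}=\operatorname{Prob}(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u).$$

The law $\psi_0$ of $X_0$ is given. A policy chooses $U_t$ measurably with respect to the finite $\sigma$-field $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

Let $\Delta$ be the simplex of probability row vectors on $\mathcal S$. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $\operatorname{osc}W=\sup W-\inf W$. The conditional law $\Psi_t$ of $X_t$ given $\mathcal F_t$ satisfies

$$\Psi_{t+1}=\Phi_\theta(\Psi_t,Y_{t+1},U_t),\qquad 
\Phi_\theta(\psi,y,u)\triangleq\frac{\psi Q_\theta(y,u)}{\|\psi Q_\theta(y,u)\|}.\tag{1}$$

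### 2.1. Ergodic control

The average cost of a policy $\pi$ and the optimal cost are

$$J_\theta(\pi)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_\theta^\pi\, c(X_t,U_t),\qquad \varrho_\theta\triangleq\inf_\pi J_\theta(\pi).$$

Put $\tilde c(\psi,u)=\sum_i\psi(i)c(i,u)$ and

$$\mathcal L_\theta W(\psi,u)\triangleq\tilde c(\psi,u)+\sum_y\|\psi Q_\theta(y,u)\|\,W\bigl(\Phi_\theta(\psi,y,u)\bigr).$$

The HJB equation is

$$\varrho+V(\psi)=\min_u\mathcal L_\theta V(\psi,u).\tag{2}$$

By a solution we always mean one with $V$ bounded and concave. The standard verification argument then gives $\varrho=\varrho_\theta$.

For $\beta\in(0,1)$, the optimal discounted cost $V_\theta^\beta$ is continuous and concave. It is the unique bounded solution of

$$V_\theta^\beta(\psi)=\min_u\mathcal L_\theta(\beta V_\theta^\beta)(\psi,u),\tag{3}$$

and every selector from the minimizers is discount optimal. We call $H=1/(1-\beta)$ the *horizon*.

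## 3. Adaptive control

### 3.1. Assumptions on the model

**Assumption 3.1.** The set $\Theta$ is compact and $\theta\mapsto Q_\theta$ is Lipschitz. There are $\varepsilon>0$ and $\kappa\in\mathbb N$ such that, for all $\theta\in\Theta$:

(i) every row sum of every $Q_\theta(y,u)$ is at least $\varepsilon$;

(ii) every product $A=Q_\theta(y_1,u_0)\cdots Q_\theta(y_\kappa,u_{\kappa-1})$ satisfies

$$A_{ij}\geq\varepsilon A_{i'j}\qquad\text{for all }i,i',j.\tag{4}$$

Up to the value of $\varepsilon$, this is Assumption 3.1 of [5], since (4) is preserved under right multiplication by nonnegative matrices. A Lipschitz family of strictly positive matrices on a compact set satisfies it with $\kappa=1$.

The next hypothesis is used only for discounted planning.

**Assumption 3.2.** The set $\Theta$ is convex, $\theta\mapsto Q_\theta$ is the restriction of a $C^2$ map, and the positions of the zero entries of $Q_\theta$ do not depend on $\theta\in\Theta$.

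### 3.2. The adaptive policies

Let $\theta^*$ be the true parameter. An *estimator* is a sequence of $\mathcal F_t$-measurable random variables $\hat\theta_t\in\Theta$. Unless indicated otherwise, probabilities refer to $\theta^*$ and to the policy in use.

**Assumption 3.3.** The estimator is consistent: $\hat\theta_t\to\theta^*$ in probability.

The controller runs the filter

$$\hat\Psi_0=\psi_0,\qquad \hat\Psi_{t+1}=\Phi_{\hat\theta_t}(\hat\Psi_t,Y_{t+1},U_t).$$

Choose a solution $V_\theta$ of (2) for each $\theta$. The *certainty equivalence policy* $\hat\pi$ takes for $U_t$ a minimizer in (2) at $(\theta,\psi)=(\hat\theta_t,\hat\Psi_t)$. The policy of [5] is $\hat\pi$ with the estimator held constant on blocks of length $\kappa$. The *update frequency* is

$$\nu(\theta^*)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\hat\theta_{t+1}\neq\hat\theta_t).$$

Given deterministic horizons $H_t\geq2$, the policy $\hat\pi^H$ instead takes a minimizer in (3) at $(\hat\theta_t,\hat\Psi_t)$, with $\beta_t=1-1/H_t$. All our theorems hold for every choice of solutions and minimizers.

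For $\hat\pi^H$ we consider estimators of nondegenerate stochastic approximation type.

**Assumption 3.4.** There is a constant $C_0$ such that, for $t\geq1$,

$$\hat\theta_{t+1}-\hat\theta_t=\frac{\zeta_{t+1}+\delta_{t+1}}t,$$

where $\zeta_{t+1}$ and $\delta_{t+1}$ are $\mathcal F_{t+1}$-measurable, are bounded in norm by $C_0$, and satisfy

$$\mathbb E[\zeta_{t+1}\mid\mathcal F_t]=0,\qquad
\operatorname{Cov}(\zeta_{t+1}\mid\mathcal F_t)\succeq C_0^{-1}I,\qquad
\mathbb E|\delta_{t+1}|\leq C_0t^{-1/2}.$$

**Remark 3.1.** Let $\Theta=[1/4,3/4]$. Suppose that the observations are i.i.d. Bernoulli$(\theta)$ variables, possibly accompanied by independent symbols of known law. The maximum likelihood estimator is the sample mean, projected onto $\Theta$. It satisfies Assumption 3.4 at every interior $\theta^*$, with $\zeta_{t+1}$ the centered Bernoulli variable. Indeed, $\delta_{t+1}$ is bounded, and it equals $\theta^*-\hat\theta_t+O(1/t)$ unless the projection is active at time $t$ or $t+1$. The latter event has probability $O(1/t)$.

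**Example 3.1.** Take Bernoulli observations as above and $\mathcal S=\mathbb U=\{1,2\}$, with $c(i,u)=\mathbf 1\{i\neq u\}$. Under action $u$, independently of the current state and of the observations, the next state differs from $u$ with probability $m_u$, where $m_1=\theta/2$ and $m_2=(1-\theta)/2$. All matrices are strictly positive.

After action $u$ the filter is at a point $\psi^u$. From there, repeating $u$ costs $m_u$ and changing it costs $1-m_u$. At $\theta=1/2$, the function

$$V(\psi)=\min_u\{\tilde c(\psi,u)+v_u\}-\tfrac14$$

solves (2) whenever $|v_1-v_2|\leq1/2$, and $V(\psi^u)=v_u$. Thus the solution is not unique up to a constant.

For $\theta<1/2$ we have $\varrho_\theta=m_1<m_2$, so action 2 cannot be a minimizer at $\psi^2$. It follows that $V_\theta(\psi^2)-V_\theta(\psi^1)=1/2$, and that action 1 is the only minimizer at every $\psi$ with $\psi(2)<3/4$. At $\psi^2$ itself, the costs of the two actions differ by $m_2-m_1>0$ in favor of action 1. For $\theta>1/2$ the roles are exchanged. In particular, no choice of $V_\theta$ is continuous at $1/2$.

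Now let $\theta^*=1/2$, and let $\hat\theta_t$ be the projection of the sample mean plus $(-1)^tt^{-1/4}$. This estimator is consistent for every parameter and policy. With probability tending to one, consecutive estimates lie on opposite sides of $1/2$. When $\hat\theta_{t-1}>1/2>\hat\theta_t$ and $U_{t-1}=2$, we have $\hat\Psi_t(2)>3/4$, so the plug-in filter could prevent a switch. To remove this effect, let the state carry a second binary coordinate. Let the first coordinate differ from $u$ with the fixed probability $1/4$, let the second equal one with probability $m_u$, independently, and add the second coordinate to the cost.

In this four-state version, the second coordinate contributes to (2) only a term that does not depend on the current action. Action $u$ costs $1/4+m_u$, plus $1/2$ if it differs from the preceding action. For $\theta\neq1/2$, the action with the larger $m_u$ cannot be a minimizer when it is repeated, and switching to it is worse than staying. So $\hat\pi$ always takes the action with the smaller estimated $m_u$. It alternates with probability tending to one, and $J_{\theta^*}(\hat\pi)=1$, whereas $\varrho_{\theta^*}=1/2$.

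Thus two states suffice to contradict Theorem 3.1(ii)–(iii) of [5]. The failure of its Theorem 5.2, which the introduction attributed to the same example, is established here for the four-state version only.

## 4. Value functions and filters

In Sections 4.1 and 4.2, Assumption 3.1 is in force. The letter $C$ denotes constants that may depend on the model, but not on $\theta$, $\beta$ or $t$.

### 4.1. Uniform bounds

The first lemma follows the vanishing discount method of [6].

**Lemma 4.1.** *Let $\Lambda=\min_\Delta V_\theta^\beta$.*

(i) *If $h_i$ is the discounted cost, from state $i$, of a policy that is discount optimal from some $\psi\in\Delta$, then $\Lambda\leq h_i\leq\Lambda+C$. In particular, $\operatorname{osc}V_\theta^\beta\leq C$.*

(ii) *Equation (2) has a solution, and every solution satisfies $\operatorname{osc}V\leq C$.*

(iii) $\|V_\theta^\beta-H\varrho_\theta\|_\infty\leq C$.

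**Proof.** The column vector $h^\pi$ of discounted costs of any policy satisfies $h^\pi\geq\Lambda\mathbf 1$. For $w\in\mathcal Y^\kappa$, let $A_w$ be the matrix product along $w$ under $\pi$, and let $\pi_w$ be the continuation policy. Then

$$h^\pi-\Lambda\mathbf 1=e+\beta^\kappa\sum_wA_w(h^{\pi_w}-\Lambda\mathbf 1),\qquad \|e\|_\infty\leq2\kappa\bar c.$$

By (4), the entries of the sum are within a factor $1/\varepsilon$ of one another. Therefore

$$\max_i(h_i^\pi-\Lambda)\leq\varepsilon^{-1}\Bigl(\min_i(h_i^\pi-\Lambda)+4\kappa\bar c\Bigr).$$

Apply this to a policy that is optimal from a minimizer of $V_\theta^\beta$ to get $V_\theta^\beta\leq\Lambda+C$. Applying it again, to a policy that is optimal from an arbitrary $\psi$, proves (i).

By (i), the functions $V_\theta^\beta-\Lambda$ are uniformly bounded and uniformly Lipschitz. A subsequential limit as $\beta\to1$ solves (2).

Let $V$ be any solution, normalized by $\inf V=0$. Its homogeneous extension to $\mathbb R_+^N$ is superadditive and nonnegative, hence monotone. Iterating (2) gives

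$$\kappa\varrho_\theta+V(\psi)=\min_\pi\Bigl\{\mathbb E_\psi^\pi\sum_{t<\kappa}c(X_t,U_t)+\sum_wV(\psi A_w)\Bigr\}.$$

Use at $\psi$ the policy that attains the minimum at $\psi'$. Since $\psi'A_w\geq\varepsilon\psi A_w$, we obtain $V(\psi')+2\kappa\bar c\geq\varepsilon(V(\psi)-2\kappa\bar c)$. This proves (ii).

Finally, $V+H\varrho_\theta$ satisfies (3) up to an error of at most $(1-\beta)\|V\|_\infty$. The contraction property gives (iii). □

The filter estimate of [5] is unaffected by Example 3.1. We use it in the following form.

**Lemma 4.2.** *There is $\lambda_0\in(0,1)$ with the following property. For any estimator and policy, and any $\mathcal F_t$-measurable function $W_t$ on $\Delta$ with $\operatorname{osc}W_t\leq K$,*

$$\Bigl|\mathbb E\bigl[c(X_t,U_t)+W_t(\hat\Psi_{t+1})\mid\mathcal F_t\bigr]-\mathcal L_{\hat\theta_t}W_t(\hat\Psi_t,U_t)\Bigr|
\leq C(1+K)\sum_{s\leq t}\lambda_0^{t-s}|\hat\theta_s-\theta^*|.\tag{5}$$

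*Moreover, $\theta\mapsto\varrho_\theta$ is Lipschitz.*

**Proof.** Let $M$ be a product of $n$ matrices with positive row sums that satisfy (4). By [5, Lemma 4.2], whose conclusion is unchanged by scaling the factors, the map $\psi\mapsto\psi M/\|\psi M\|$ has Lipschitz constant at most $(N/\varepsilon)(1-\varepsilon^2)^{n-1}$. By Assumption 3.1(i), $\Phi$ is Lipschitz in $(\theta,\psi)$. Thus $k$ steps of the true filter have Lipschitz constant at most $C\lambda_0^k$.

Replacing $\hat\theta_s$ by $\theta^*$ one step at a time, starting with the last, gives

$$\|\hat\Psi_t-\Psi_t\|\leq C\sum_{s<t}\lambda_0^{t-s}|\hat\theta_s-\theta^*|.$$

Given $\mathcal F_t$, the expected cost is $\tilde c(\Psi_t,U_t)$, and $Y_{t+1}=y$ has probability $\|\Psi_tQ_{\theta^*}(y,U_t)\|$. This proves (5).

Apply (5) to $\hat\pi$ with $\hat\theta_t\equiv\theta$ and $W_t=V_\theta$, and average over $t$. The result is $\varrho_{\theta^*}\leq\varrho_\theta+C|\theta-\theta^*|$, and the two parameters can be exchanged. □

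Under Assumption 3.3, the expectation of the right side of (5) tends to zero.

### 4.2. A second-order estimate

Fix $\theta$, $\beta$ and a minimizing selector $f$ in (3). Consider the controller that uses $f$ and runs the filter with parameter $\theta$, while the system has parameter $\theta'$. The pair formed by the state and this filter is a Markov chain on $\mathcal Z=\mathcal S\times\Delta$. Let $h_{\theta'}(z)$ be its discounted cost from $z\in\mathcal Z$. Then

$$V_{\theta'}^\beta(\psi)\leq\sum_i\psi(i)h_{\theta'}(i,\psi),\quad\text{with equality if }\theta'=\theta.\tag{6}$$

Also, by Lemma 4.1, for every $z$,

$$\min V_{\theta'}^\beta\leq h_{\theta'}(z),\qquad h_\theta(z)\leq\min V_\theta^\beta+C.\tag{7}$$

The next lemma bounds the curvature of $h_{\theta'}$ in terms of the square root of the oscillation of its gradient.

**Lemma 4.3.** *Suppose that Assumption 3.2 also holds. There is $q:\mathcal Z\to\mathbb R^d$ with $|q|\leq CH$ such that, with $B\triangleq\sup_{z,z'}|q(z)-q(z')|$,*

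$$|h_{\theta+v}(z)-h_\theta(z)-q(z)\cdot v|\leq CH(1+\sqrt B)|v|^2\tag{8}$$

*for all $z$, whenever $\theta+v\in\Theta$ and $H|v|^2\leq1$.*

**Proof.** Let $P$ and $P'$ be the kernels of the chain under $\theta$ and $\theta+v$. Put $R=\sum_{t\geq0}\beta^tP^t$, and define $R'$ in the same way. Then

$$h_{\theta+v}-h_\theta=\beta R'(P'-P)h_\theta.$$

The operator $P'-P$ annihilates constants, and $\operatorname{osc}h_\theta\leq C$. By Taylor's formula, $\beta(P'-P)h_\theta=G\cdot v+O(|v|^2)$ uniformly, for a function $G$ with $|G|\leq C$. Set $q=RG$. Since $R'G-RG=\beta R'(P'-P)q$, it suffices to prove

$$|R'(P'-P)q|\leq CH\sqrt B\,|v|.\tag{9}$$

By Assumption 3.2, the possible successors of $z$ do not depend on the parameter of the system, and each has probability at least a fixed $\varepsilon_1>0$. Let $\sigma(z)$ be the diameter of the set of values of $q$ at these successors. Then $|(P'-P)q|\leq C|v|\sigma$.

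We bound $R'\sigma^2$ by a total variance argument, as in [17]. Fix $z_0$ and put $\bar q=q-q(z_0)$, so that $|\bar q|\leq B$. From $Pq-q=(1-\beta)Pq-G$ we get

$$|P'\bar q-\bar q|\leq C(1+|v|\sigma).$$

The conditional variance satisfies $P'|\bar q|^2-|P'\bar q|^2\geq\varepsilon_1\sigma^2/2$. Hence

$$P'|\bar q|^2-|\bar q|^2\geq\frac{\varepsilon_1}2\sigma^2-CB(1+|v|\sigma)\geq\frac{\varepsilon_1}4\sigma^2-CB.$$

The last step uses Young's inequality and $B|v|^2\leq CH|v|^2\leq C$. On the other hand,

$$R'(P'|\bar q|^2-|\bar q|^2)=(1-\beta)R'P'|\bar q|^2-|\bar q|^2\leq B^2.$$

Therefore $R'\sigma^2\leq C(B^2+HB)\leq CHB$. The Cauchy–Schwarz inequality gives $R'\sigma\leq CH\sqrt B$, which proves (9). □

### 4.3. Affine systems as filters

Let $p_\theta$ be a strictly positive probability vector on $\mathcal Y$, Lipschitz on the compact set $\Theta$. The following is a version of Turakainen's construction [15].

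**Lemma 4.4.** *Consider a system $\xi_{t+1}=F_\theta(\xi_t,Y_{t+1},U_t)$ in $\mathbb R^{N-1}$, with a given initial point and a running cost that is affine in $\xi$ for each action. Suppose that the maps $F_\theta(\cdot,y,u)$ are affine, with coefficients Lipschitz in $\theta$, and that their linear parts have $\ell^1$ operator norm at most $1/(4N)$.*

*Then, in suitable affine coordinates on $\Delta$, this system and its cost are the filter and the cost $\tilde c$ of an $N$-state model*

$$Q_\theta(y,u)=p_\theta(y)P_\theta(y,u).$$

*The matrices $P_\theta(y,u)$ are stochastic and strictly positive, and their entries are affine functions of the coefficients of $F_\theta$. Under every policy, the observations are i.i.d. with law $p_\theta$.*

**Proof.** Choose an integer $K$ larger than $2N$ times the norms of $\xi_0$ and of all the constant terms. Use the coordinates $\xi(\psi)=K(\psi(i)-1/N)_{i<N}$. Every point of norm less than $K/N$ represents a strictly positive probability vector.

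The vertices of $\Delta$ have coordinates of norm at most $2K$, so their images under $F_\theta(\cdot,y,u)$ have norm less than $K/N$. Take the probability vectors represented by these images as the rows of $P_\theta(y,u)$. Affine maps preserve convex combinations, so $\xi(\psi P_\theta(y,u))=F_\theta(\xi(\psi),y,u)$. Also, $\|\psi Q_\theta(y,u)\|=p_\theta(y)$. Finally, let $c(i,u)$ be the given cost at the $i$th vertex. □

We next show that a linear system of fixed dimension can certify membership in an arbitrary open set. Let $\mathcal A=\{0,\dots,d+1\}$ be an alphabet, and let $\emptyset$ denote the empty word.

**Lemma 4.5.** *There are square matrices $M(a)$, $a\in\mathcal A$, of size $(d+3)(d+4)/2$, and a vector $l_\theta$ of polynomials of degree at most two, with the following property. For every open $O\subset\mathbb R^d$ there is an initial vector $z(\emptyset)$, bounded in terms of $d$ alone, such that the recursion $z(wa)=z(w)M(a)$ satisfies, for $\theta\in[0,1]^d$,*

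$$\theta\in O\quad\Longleftrightarrow\quad z(w)\cdot l_\theta<0\ \text{ for some finite word }w.\tag{10}$$

**Proof.** Introduce counters $k\in\mathbb Z_+^d$ and $m\in\mathbb Z_+$, initially zero. A letter $i\in\{1,\dots,d\}$ increments $k_i$, the letter $d+1$ increments $m$, and the letter $0$ resets all counters.

List the pairs $(k,m)$ with $m\geq1$ for which the open ball with center $k/m$ and radius $1/m$ lies in $O$. Repeat pairs if necessary to make the list infinite. Write each pair as a word in nonzero letters, follow it by one $0$, and concatenate to obtain $\omega_1\omega_2\cdots$. If there is no such pair, take $\omega=11\cdots$.

Let $b=4d+5$. Introduce a real register $x$, initially $\sum_{j\geq1}2\omega_jb^{1-j}$, which the letter $a$ changes to $b(x-2a)$. After a prefix of $\omega$ of length $n$,

$$x\in[2\omega_{n+1},\,2\omega_{n+1}+\tfrac12].$$

After the first letter that disagrees with $\omega$, we have $|x|\geq3b/2$, and this inequality persists. Thus $|x|<1$ only after a prefix of $\omega$ whose next letter is $0$. At such a time $|x|\leq1/2$, and the counters hold a listed pair.

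Let $z(w)$ be the vector of all monomials of degree at most two in $(x,k,m)$ after reading $w$. The register updates are affine, so $z(w)$ obeys a linear recursion that does not depend on $O$. Define $l_\theta$ by

$$z(w)\cdot l_\theta=x^2+|m\theta-k|^2-1.$$

If this is negative, then $(k,m)$ is listed and $|\theta-k/m|<1/m$, so $\theta\in O$. Conversely, let $\theta\in O\cap[0,1]^d$. Dirichlet's approximation theorem gives arbitrarily large $m$, and $k\in\mathbb Z_+^d$, with $|m\theta-k|<1/2$. For large $m$ this pair is listed, and the corresponding prefix of $\omega$ gives a negative value. □

## 5. Main results

### 5.1. The frequency of updates

**Theorem 5.1.** *Under Assumptions 3.1 and 3.3,*

$$J_{\theta^*}(\hat\pi)\leq\varrho_{\theta^*}+C\nu(\theta^*),$$

*where $C$ depends only on the model. In particular, $\hat\pi$ is optimal if the estimator is held constant on deterministic blocks whose lengths tend to infinity.*

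**Proof.** Normalize the solutions so that $0\leq V_\theta\leq C$. By (2) and Lemma 4.2,

$$\mathbb E\,c(X_t,U_t)\leq\varrho_{\theta^*}+\mathbb E\bigl[V_{\hat\theta_t}(\hat\Psi_t)-V_{\hat\theta_{t+1}}(\hat\Psi_{t+1})\bigr]+C\,\mathbb P(\hat\theta_{t+1}\neq\hat\theta_t)+o(1).$$

Averaging over $t$ completes the proof. □

For the converse, fix a compact $\Theta\subset[0,1]^d$ and an observation law $p_\theta$ as in Section 4.3. Fix an estimator that is consistent at every $\theta\in\Theta$ when the observations are i.i.d. with law $p_\theta$. Each $\hat\theta_t$ has finitely many values, so the set $\mathcal D$ of all values of the estimator is countable.

**Theorem 5.2.** *In this setting, let $\mu$ be a probability measure on $\Theta$ with $\mu(\mathcal D)=0$, and let $\eta>0$. There is a model $Q_\theta(y,u)=p_\theta(y)P_\theta(u)$ such that:*

(i) *it has $(d+3)(d+4)+3$ states, and its cost is bounded in terms of $d$ alone;*

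(ii) *the matrices $P_\theta(u)$ are strictly positive, with polynomial entries of degree at most two;*

(iii) *for all $\theta^*$ in a set of $\mu$-measure at least $1-\eta$,*

$$J_{\theta^*}(\hat\pi)\geq\varrho_{\theta^*}+\tfrac12\nu(\theta^*).$$

**Proof.** We build a model with two regimes, whose preferred regime is prescribed by two open sets. We then choose these sets to defeat the estimator.

*Step 1: the model.* Let $O_+$ and $O_-$ be open sets, with associated vectors $z^+(w)$ and $z^-(w)$ from Lemma 4.5. The state of the affine system is $\xi=(\xi^+,\xi^-,s,g)$, where $s$ and $g$ are scalars. An action is a pair $(r,a)$, with *regime* $r\in\{+1,-1\}$ and $a\in\mathcal A\cup\{*\}$. It sets $s'=r$ and $(\xi^{-r})'=z^{-r}(\emptyset)$, and

$$\bigl((\xi^r)',g'\bigr)=
\begin{cases}
(\lambda\xi^rM(a),\ 0),&a\in\mathcal A,\\
(z^r(\emptyset),\ \lambda\xi^r\cdot l_\theta),&a=*.
\end{cases}$$

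The running cost is $(1-rs)/2+g$, and the initial point is $(z^+(\emptyset),z^-(\emptyset),1,0)$. Thus the controller spells a word, submits it with $*$, and pays one unit for each change of regime.

Choose $\lambda>0$, depending only on $d$, so small that Lemma 4.4 applies and that all the numbers

$$g_\theta(r,w)\triangleq\lambda^{|w|+1}z^r(w)\cdot l_\theta$$

lie in $[-1/4,1/4]$. Here $|w|$ is the length of $w$. This gives (i) and (ii).

Every reachable point has the form

$$s=r,\qquad \xi^r=\lambda^{|w|}z^r(w),\qquad \xi^{-r}=z^{-r}(\emptyset),$$

with some value of $g$. We label it $(r,w)$. The parameter affects only $g$, so the true and the estimated filter always have the same label.

*Step 2: if $\theta\in O_r\setminus O_{-r}$, every minimizer in (2) at a reachable point has regime $r$.* By symmetry, take $r=+1$. The next point does not depend on $g$, so any solution has the form $g+v(r,w)$ at reachable points. Equation (2) becomes

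$$\varrho_\theta+v(r,w)=\min\{I(r,w),\ 1+I(-r,\emptyset)\},\tag{11}$$

where

$$I(r,w)=\min\Bigl\{\min_{a\in\mathcal A}v(r,wa),\ g_\theta(r,w)+v(r,\emptyset)\Bigr\}.$$

The two terms in (11) correspond to keeping and to changing the regime.

By (10), $g_\theta(-,w)\geq0$ for all $w$, while $g_\theta(+,w)<0$ for some $w$. Submitting that word repeatedly shows that $\varrho_\theta<0$. Also, $\varrho_\theta\geq-1/4$.

Let $v_-=\inf_wv(-,w)$, so that $I(-,w)\geq v_-$. If $1+I(+,\emptyset)\geq v_-$, then (11) gives $\varrho_\theta+v_-\geq v_-$, a contradiction. Therefore

$$1+I(+,\emptyset)<I(-,w)\qquad\text{for all }w.\tag{12}$$

So changing the regime is strictly better at every $(-,w)$. By (11) and (12), we also have $\varrho_\theta+v(+,\emptyset)=I(+,\emptyset)$. Consequently,

$$I(+,w)\leq\tfrac14+v(+,\emptyset)\leq\tfrac12+I(+,\emptyset)<1+I(-,\emptyset).$$

So keeping the regime is strictly better at every $(+,w)$.

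*Step 3: isolating the values of the estimator.* Write $\mathcal D=\{x_1,x_2,\dots\}$, and set

$$e_n(\theta,\tau)=\sup_t\mathbb P_\theta(0<|\hat\theta_t-x_n|<\tau).$$

For $\theta\neq x_n$, this tends to zero as $\tau\downarrow0$. Indeed, consistency controls all large $t$, and the remaining estimates have only finitely many values.

Since $\mu(\{x_n\})=0$, we can choose open balls $\mathbb B_n$, with centers $x_n$ and radii $\tau_n$, such that

$$\mu(\overline{\mathbb B}_n)\leq\eta2^{-n},\qquad \int e_n(\theta,\tau_n)\,\mu(d\theta)\leq2^{-n}.$$

Let $\Theta_0$ consist of the parameters that lie in no $\overline{\mathbb B}_n$ and satisfy $\sum_ne_n(\theta,\tau_n)<\infty$. Then $\mu(\Theta_0)\geq1-\eta$. For $\theta\in\Theta_0$ and fixed $n$, consistency gives $\mathbb P_\theta(\hat\theta_t\in\mathbb B_n)\to0$. By dominated convergence,

$$\sum_n\mathbb P_\theta\bigl(\hat\theta_t\in\mathbb B_n\setminus\{x_n\}\bigr)\longrightarrow0.\tag{13}$$

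Thus, with probability tending to one, the only ball that contains $\hat\theta_t$ is the one centered at it.

*Step 4: choosing the open sets.* Give the points of $\mathcal D$ independent uniform signs $\chi(x_n)$, and define

$$\nu_\chi(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P_\theta\bigl(\chi(\hat\theta_{t+1})\neq\chi(\hat\theta_t)\bigr).$$

For $\theta\in\Theta_0$, changing finitely many signs does not change $\nu_\chi(\theta)$. By Kolmogorov's zero–one law, it is almost surely constant. Distinct points have different signs with probability $1/2$, so the reverse Fatou lemma shows that this constant is at least $\nu(\theta)/2$. By Fubini's theorem, there is one choice of $\chi$ such that $\nu_\chi\geq\nu/2$ at $\mu$-almost every point of $\Theta_0$.

Fix this choice, and put $O_r=\bigcup_{\chi(x_n)=r}\mathbb B_n$. Let $\theta^*\in\Theta_0$. Since $\theta^*\notin O_+\cup O_-$, the true filter always has $g\geq0$. Hence $\varrho_{\theta^*}=0$, and the expected cost at each step is at least the probability of a change of regime. By Step 2 and (13), the regime chosen by $\hat\pi$ at time $t$ is $\chi(\hat\theta_t)$ with probability tending to one. Therefore $J_{\theta^*}(\hat\pi)\geq\nu_\chi(\theta^*)$, which proves (iii). □

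**Corollary 5.1.** *In the setting of Theorem 5.2, let $\theta^*\notin\mathcal D$. The policy $\hat\pi$ is optimal at $\theta^*$ in every model that satisfies Assumption 3.1 and has i.i.d. observations with law $p_\theta$ if and only if $\nu(\theta^*)=0$.*

**Proof.** Combine Theorem 5.1 with Theorem 5.2, taking $\mu$ to be the point mass at $\theta^*$ and $\eta<1$. □

**Corollary 5.2.** *Let $\Theta=[1/4,3/4]$, $k\in\mathbb N$ and $\eta>0$. There is a strictly positive polynomial model with 23 states and Bernoulli$(\theta)$ observations with the following property. If the maximum likelihood estimate is updated every $k$ steps, then*

$$J_{\theta^*}(\hat\pi)\geq\varrho_{\theta^*}+\frac1{2k}$$

*for all $\theta^*$ outside a set of Lebesgue measure at most $\eta$.*

**Proof.** The sample means at times $t$ and $t+k$ can agree only at a multiple of $1/k$. Thus $\nu(\theta^*)=1/k$ for irrational $\theta^*$. Apply Theorem 5.2 with $\mu$ uniform on $\Theta$. □

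### 5.2. The critical planning horizon

**Theorem 5.3.** *Let Assumptions 3.1–3.4 hold, and suppose that*

$$H_t\to\infty,\qquad H_t=o(t^{3/2}),\qquad H_{t+1}/H_t=1+O(1/t).$$

*Then $\hat\pi^H$ is average-cost optimal. In particular, this holds if $H_t=t^\alpha$ for large $t$, with $0<\alpha<3/2$.*

**Proof.** Subtracting a constant from $c$, assume that $\varrho_{\theta^*}=0$. Write

$$V_t=V_{\hat\theta_t}^{\beta_t},\qquad \Lambda_t=\min V_t,\qquad \gamma_t=H_tt^{-3/2}\to0.$$

Let $q_t$ and $B_t$ be given by Lemma 4.3 at $(\hat\theta_t,\beta_t)$. They are $\mathcal F_t$-measurable. Constants may now also depend on $C_0$.

We will show that the price of an update is of order $B_t/t$, up to vanishing terms. Large values of $B_t/t$ cannot persist, because the noise in the estimator would then drive $\Lambda_t$ down too quickly.

*Step 1: preliminary bounds.* Sum the increments in Assumption 3.4 from $t$ onward. Orthogonality of the martingale differences, together with consistency, gives $\mathbb E|\hat\theta_t-\theta^*|\leq Ct^{-1/2}$. By Lemmas 4.1 and 4.2,

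$$\|V_\theta^\beta\|_\infty\leq C(1+H|\theta-\theta^*|).$$

Consequently,

$$\mathbb E\|V_t\|_\infty\leq C(1+\gamma_tt)=o(t),\qquad (1-\beta_t)\,\mathbb E\|V_t\|_\infty\to0.\tag{14}$$

The contraction property of (3) gives $\|V_\theta^{\beta'}-V_\theta^\beta\|_\infty\leq|H'/H-1|\,\|V_\theta^\beta\|_\infty$, where $H'=1/(1-\beta')$. Hence, for each fixed $n$,

$$\mathbb E\bigl\|V_{t+n}-V_{\hat\theta_{t+n}}^{\beta_t}\bigr\|_\infty=O(t^{-1}+\gamma_t)\to0.\tag{15}$$

*Step 2: the average of $B_t/t$ vanishes.* Fix $n$, and put

$$v=\hat\theta_{t+n}-\hat\theta_t,\qquad S=\zeta_{t+1}+\dots+\zeta_{t+n}.$$

Then $|v|\leq2C_0n/t$ and $\mathbb E|v-S/t|=O(t^{-3/2})$. For large $t$ we have $H_t|v|^2\leq1$, and the remainder in (8) is at most

$$Cn^2H_tt^{-2}(1+\sqrt{B_t})\leq Cn^2\gamma_t(1+B_t/t).\tag{16}$$

By (7) and (8), simultaneously for all $z\in\mathcal Z$,

$$\min V_{\hat\theta_{t+n}}^{\beta_t}\leq\Lambda_t+C+q_t(z)\cdot v+Cn^2\gamma_t(1+B_t/t).\tag{17}$$

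Choose, $\mathcal F_t$-measurably, two values $q'$ and $q''$ of $q_t$ with $|q'-q''|\geq B_t/2$. We have

$$\min(q'\cdot S,\ q''\cdot S)=\tfrac12(q'+q'')\cdot S-\tfrac12|(q'-q'')\cdot S|.$$

The first term on the right has conditional mean zero. For an $\mathcal F_t$-measurable unit vector $e$, the conditional second moment of $e\cdot S$ is at least $n/C_0$. Its conditional fourth moment is at most $Cn^2$, by Burkholder's inequality. Hölder's inequality therefore bounds its conditional absolute mean below by a positive multiple of $\sqrt n$. It follows that

$$\mathbb E[\min(q'\cdot S,\ q''\cdot S)\mid\mathcal F_t]\leq-c_1\sqrt n\,B_t,$$

where $c_1>0$ does not depend on $n$.

Since $|q_t|\leq CH_t$, replacing $v$ by $S/t$ in (17) has expected error $O(\gamma_t)$. Take the smaller of the bounds for $q'$ and $q''$, and use (15). This gives, as $t\to\infty$,

$$\mathbb E\Lambda_{t+n}\leq\mathbb E\Lambda_t+C+o(1)-\bigl(c_1\sqrt n-o(1)\bigr)\frac{\mathbb EB_t}t,$$

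where $C$ does not depend on $n$.

On summing over $t\leq T$, the terms in $\Lambda$ telescope to $o(T)$, by (14). Thus the upper Cesàro limit of $\mathbb EB_t/t$ is at most $C/(c_1\sqrt n)$. Since $n$ is arbitrary,

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\mathbb EB_t}t=0.\tag{18}$$

*Step 3: the cost.* Now take $v=\hat\theta_{t+1}-\hat\theta_t$, and fix $z_0\in\mathcal Z$. By (6), (8) and (16), for large $t$ and every $\psi$,

$$V_{\hat\theta_{t+1}}^{\beta_t}(\psi)-V_t(\psi)\leq q_t(z_0)\cdot v+B_t|v|+C\gamma_t(1+B_t/t).$$

Assumption 3.4 gives $|\mathbb E[q_t(z_0)\cdot v]|\leq C\gamma_t$. Together with (15), this yields

$$\mathbb E\bigl[V_{t+1}(\hat\Psi_{t+1})-V_t(\hat\Psi_{t+1})\bigr]\leq C\,\frac{\mathbb EB_t}t+o(1).$$

Apply (5) with $W_t=\beta_tV_t$, whose oscillation is uniformly bounded. Using (3), (14) and the last display, we obtain

$$\begin{aligned}
\mathbb E\,c(X_t,U_t)
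&\leq\mathbb E\bigl[V_t(\hat\Psi_t)-\beta_tV_t(\hat\Psi_{t+1})\bigr]+o(1)\\
&\leq\mathbb E\bigl[V_t(\hat\Psi_t)-V_{t+1}(\hat\Psi_{t+1})\bigr]+C\,\frac{\mathbb EB_t}t+o(1).
\end{aligned}$$

Averaging, and using (14) and (18), gives $J_{\theta^*}(\hat\pi^H)\leq0=\varrho_{\theta^*}$. □

**Theorem 5.4.** *For every $\alpha>3/2$ there is a strictly positive model on $\Theta=[1/4,3/4]$, with five states and four actions, such that:*

(i) *the entries of $Q_\theta$ are polynomials of degree at most two with rational coefficients;*

(ii) *Assumptions 3.1–3.4 hold at $\theta^*=1/2$ for the maximum likelihood estimator, under every policy;*

(iii) *with this estimator, $J_{\theta^*}(\hat\pi^H)>\varrho_{\theta^*}$ whenever $H_t\geq t^\alpha$ for all large $t$.*

**Proof.** *Step 1: the model.* Choose an integer $b\geq60$ with $b^{2\alpha}>2b^3$. An observation consists of a Bernoulli$(\theta)$ variable and an independent symbol. The symbol equals each digit $k\in\{0,\dots,b-1\}$ with probability $1/(2b)$. Otherwise it is one of two *renewal* symbols, $\mathsf A$ and $\mathsf B$, with probabilities $1/8$ and $3/8$.

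The affine system has state $(\ell,x,s,g)$, initially $(1,1,1,0)$. An action is a pair $(r,a)\in\{+1,-1\}\times\{0,1\}$, and the cost is $(1-rs)/2+g$. Write $z=\theta-1/2$. At every step,

$$s'=r,\qquad g'=a(z-x)/b.$$

A digit $k$ gives

$$\ell'=\ell/b,\qquad x'=\bigl(x+(b+k-1)\ell\bigr)/b^2.$$

A renewal gives $\ell'=1$ and $x'=1+\omega_r$, where

$$(\omega_+,\omega_-)=(0,1)\ \text{ on }\mathsf A,\qquad (\omega_+,\omega_-)=(\tfrac23,\tfrac13)\ \text{ on }\mathsf B.$$

The linear parts have norm at most $3/b\leq1/20$. Lemma 4.4 and Remark 3.1 give (i) and (ii). As before, the true and the estimated filter differ only in $g$.

Given a renewal, both $\omega_+$ and $\omega_-$ have mean $1/2$. The function

$$\varphi(u)=\mathbb E(\omega_+-u)^+-\mathbb E(\omega_--u)^+$$

therefore vanishes outside $[0,1]$. It equals $u/4$ on $[0,1/3]$ and $(u-1)/4$ on $[2/3,1]$. In particular,

$$\varphi\geq\tfrac1{24}\ \text{ on }[\tfrac16,\tfrac13],\qquad \varphi\leq-\tfrac1{24}\ \text{ on }[\tfrac23,\tfrac56].\tag{19}$$

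By induction, after a renewal in regime $r$ followed by $n$ digits, we have $\ell=b^{-n}$, and $x$ equals

$$x_r^{(n)}=b^{-n}+b^{-2n}(K_n+\omega_r),\tag{20}$$

where $K_n$ is uniform on $\{0,\dots,b^n-1\}$ and independent of $\omega_r$.

*Step 2: the discount optimal regime.* The choice of $a$ affects only the next cost. Its optimal use at time $t$ earns the discounted amount $\beta^{t+1}(x_t-z)^+/b$. Group these earnings according to the most recent renewal. Those before the first renewal do not depend on the regimes. Those following a possible renewal at time $t+1$ have conditional expectation $\beta^t\Gamma_{r_t}$ given $\mathcal F_t$, where

$$\Gamma_r=\frac{\beta^2}{2b}\sum_{n\geq0}(\beta/2)^n\,\mathbb E\bigl(x_r^{(n)}-z\bigr)^+.$$

Thus, from any reachable point, the regimes are chosen to minimize

$$\mathbb E\sum_{t\geq0}\beta^t\bigl(\mathbf 1\{r_t\neq r_{t-1}\}-\Gamma_{r_t}\bigr),\qquad r_{-1}=s.$$

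Suppose that

$$\Gamma_r-\Gamma_{-r}>1/H.\tag{21}$$

Then every optimal first action has regime $r$. This is clear if $s=r$. If $s=-r$, switching at once and staying has excess cost $1$ over $-H\Gamma_r$. Any sequence that first uses $r$ at a time $j\in\{1,2,\dots,\infty\}$ has excess cost at least

$$H(\Gamma_r-\Gamma_{-r})(1-\beta^j)+\beta^j>1.$$

By (20), the difference between the expectations in the $n$th terms of $\Gamma_+$ and $\Gamma_-$ is

$$b^{-3n}\sum_{k=0}^{b^n-1}\varphi(b^{2n}z-b^n-k).$$

It vanishes unless $z\in[b^{-n},2b^{-n})$, and these intervals are disjoint. On the $n$th interval, therefore,

$$\Gamma_+-\Gamma_-=\frac{\beta^{n+2}}{2b}\,(2b^3)^{-n}\,\varphi\bigl(\{b^{2n}z\}\bigr),\tag{22}$$

where $\{\cdot\}$ denotes the fractional part.

*Step 3: the policy switches with positive upper frequency.* Let $n$ be large, and let $4b^{2n}\leq t\leq5b^{2n}$. Consider the event that

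$$\hat\theta_t-\tfrac12\in[1.2\,b^{-n},\ 1.8\,b^{-n}]$$

and that the next twelve Bernoulli variables equal one. Since $\sqrt t\,b^{-n}\in[2,\sqrt5]$, the central limit theorem shows that this event has probability at least some $c_2>0$, independent of $n$ and $t$.

On this event, $\hat\theta_j-1/2$ stays in $[b^{-n},2b^{-n})$ for $t\leq j\leq t+12$. Each of the twelve increments of $b^{2n}(\hat\theta_j-1/2)$ equals

$$b^{2n}\,\frac{1-\hat\theta_j}{j+1}\in[\tfrac1{11},\tfrac17].$$

The increments are smaller than $1/6$ and their sum exceeds one. So the fractional part visits both intervals in (19).

At these times, $1/H_j\leq b^{-2\alpha n}$ and $\beta_j^{n+2}\geq1/2$. Since $b^{2\alpha}>2b^3$, (19) and (22) imply (21) for large $n$, once with each sign. Hence $\hat\pi^H$ changes regime at one of the times $t+1,\dots,t+12$.

Summing over $t$, the expected number of changes before time $6b^{2n}$ is at least $c_2b^{2n}/12$.

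*Step 4: the loss.* At $\theta^*=1/2$, the true filter satisfies $g_{t+1}\geq-x_t/b$. Because $\omega_+$ and $\omega_-$ have the same mean, $\mathbb Ex_t$ does not depend on the policy. It converges as $t\to\infty$, by (20). The constant action $(+1,1)$ never changes regime and attains $g_{t+1}=-x_t/b$, so it is optimal. The loss of any policy is therefore at least its upper expected frequency of regime changes. By Step 3,

$$J_{\theta^*}(\hat\pi^H)-\varrho_{\theta^*}\geq c_2/72>0.\qquad\square$$

## 6. Conclusion

A stable filter and an accurate estimator do not by themselves justify certainty equivalence under partial observation. Under Assumption 3.1, optimality is restored by updating a consistent estimate with zero frequency, and Corollary 5.1 gives the sense in which this is necessary. Under the further Assumptions 3.2 and 3.4, one may instead update at every step and plan with horizon $t^\alpha$, where the exponent $3/2$ separates success from possible failure.

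The endpoint $\alpha=3/2$ remains open. The counterexample of Theorem 5.4 concerns a single parameter, and the critical exponent for almost every parameter may be larger. We also do not know whether the exceptional set in Corollary 5.2 can be made to have measure zero.
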